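# Beyond Nonnegative Weights: An Alon–Boppana Theorem for Arbitrary Sparse Mixing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning needs topologies that average quickly over few links. Among $d$-regular graphs with uniform weights, the best consensus rate is the Ramanujan value $2\sqrt{d-1}/d$. A designer, however, may also use irregular degrees, directed links and negative weights, and the known lower bounds with the sharp constant do not cover this freedom. We prove that every mixing matrix with $d$ nonzero entries per row on average has consensus rate at least $2\sqrt{d+2}/(d+3)-o(1)$. Hence all these options together are worth at most three links per node. More generally, we bound the second singular value of any sparse real matrix whose top singular vectors are delocalized. A special case is the conjecture of Srivastava and Trevisan on sparsifiers of the complete graph. The proof replaces the balls of a graph by *virtual balls*, built from Blaschke products, whose growth is governed by the average degree. We also show that time-varying topologies behave differently. At constant average degree, nonexpansive mixing matrices with negative weights reach exact consensus in $O(\log\log n)$ rounds, whereas nonnegative ones need $\Omega(\log n)$.

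## 1 Introduction

In decentralized learning, each node repeatedly replaces its parameter by a weighted combination of its neighbors' parameters. The weights form a mixing matrix $W$. Its nonzero entries determine how many messages are sent, and its consensus rate enters the convergence guarantees of the learning method [8]. Topology design therefore seeks sparse matrices with a small consensus rate. Exponential graphs [18], EquiTopo [14] and the Base-$(k+1)$ Graph of Takezawa et al. [16] all come from this search.

To know when the search is over, one needs a lower bound for all designs. Write
$$\gamma(d):=\frac{2\sqrt{d-1}}{d}.$$
The Alon–Boppana theorem [10] says that large $d$-regular graphs with uniform weights cannot asymptotically beat $\gamma(d)$, and random regular graphs attain this value [5]. Extending the theorem to weighted irregular graphs has been difficult even for nonnegative weights (Table 1). Moreover, nothing forces the weights of an averaging iteration to be nonnegative, and the optimal weights on a given graph can be negative [17]. For general real matrices, counting the Frobenius norm gives only about $1/\sqrt d$. This leaves open the possibility of matching a Ramanujan graph with a quarter of its messages.

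This leads to the following question: *What is the best consensus rate for a given number of messages, if the graph and the weights are completely unrestricted?* We answer it up to an additive constant in the degree: the optimum lies between $\gamma(d+3)$ and $\gamma(d)$. These two values differ by a factor $1+O(1/d)$.

Allowing signs is a substantial change. For nonnegative matrices, an entropy inequality limits the speed of averaging in terms of the average degree. We show that with signs this limit fails by an exponential margin (Sec. 6). Our lower bound therefore uses no random walk. Its test vectors depend only on the sparsity pattern, and they satisfy exact identities on every edge.

**Table 1.** Lower bounds on the consensus rate as $n\to\infty$. For directed matrices, $d$ counts all nonzero entries per row.

| Result | Weights | Connection | Other assumption | Lower bound |
|---|---|---|---|---|
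| Alon–Boppana [10] | Uniform | Undirected | $d$-regular | $\gamma(d)$ |
| Batson et al. [2] | Nonnegative on edges | Undirected | None | $(1-o_d(1))/\sqrt d$ |
| Srivastava–Trevisan [15] | Nonnegative on edges | Undirected | Large girth | $(2-o_d(1))/\sqrt d$ |
| Chen et al. [3] | Nonnegative on edges and self-loops | Undirected | None | $(2-o_d(1))/\sqrt d$ |
| **Theorem 2** | **Arbitrary** | **Either** | **None** | $\gamma(d+3)$ |

## 2 Related Work

**Topology Design.** Xiao and Boyd [17] optimize real weights on a prescribed graph by semidefinite programming. Chow et al. [4] advocate expanders for decentralized optimization. Time-varying topologies can reach exact consensus. The 1-peer hypercube [13] and 1-peer exponential graphs [18] do so when $n$ is a power of two. The Base-$(k+1)$ Graph [16] does so for every $n$, with maximum degree $k$ and at most $2\log_{k+1}n+2$ rounds.

**Alon–Boppana Bounds.** Hoory [7] treats irregular unweighted graphs whose average degree is robust to deleting balls. Polyanskii and Sadykov [11] treat nonnegative weights with constant weighted degree.

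Batson, Spielman and Srivastava [2] conjectured that no weighted graph of average degree $d$ approximates the complete graph asymptotically better than the Ramanujan bound. Ma et al. [9] showed that this exact form fails for infinitely many average degrees $d>2$. Some loss is thus necessary in any statement that covers all real $d$. The large-$d$ form is the conjecture of Srivastava and Trevisan (see [3, Conjecture 1]). It was proved for large girth in [15]. Chen, Shi and Trevisan [3], whose work is closest to ours, proved it for symmetric nonnegative doubly stochastic matrices and for graphs with few short odd cycles. All these lower bounds assume nonnegative edge weights.

**Model Spaces.** The functions in Sec. 4.2 are boundary reproducing kernels of model spaces [1], and the rescaling operation is the Frostman shift. Both are classical [6]. To our knowledge, their use for sparse matrices is new. We prove every property that we need.

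## 3 Preliminary and Notation

**Notation.** Let $\mathbf 1$ be the all-ones vector and $J:=\frac1n\mathbf 1\mathbf 1^\top$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a node $v$ of a graph, $k_v$ is its degree, and $N[v]$ consists of $v$ and its neighbors. All matrices are real.

**Topology.** The graph of a symmetric matrix $A$ has an edge $\{u,v\}$ whenever $u\ne v$ and $A_{uv}\ne0$. The degrees of $A$ are the degrees of this graph, so diagonal entries are free.

**Definition 1.** A matrix $W\in\mathbb R^{n\times n}$ is a *mixing matrix* if $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$. Its entries may have either sign. Its *consensus rate* is $\beta(W):=\|W-J\|$. It is *nonexpansive* if $\|W\|\le1$.

Every mixing matrix satisfies $\|W\|=\max\{1,\beta(W)\}$, and nonnegative mixing matrices are nonexpansive.

**Definition 2.** A sequence $W^{(1)},\dots,W^{(m)}$ of mixing matrices is *finite-time convergent* if $W^{(m)}\cdots W^{(1)}=J$.

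We use Friedman's theorem [5], for upper bounds only. It states that for every integer $d\ge3$, every $\delta>0$ and all large even $n$, some $d$-regular graph on $n$ nodes has an adjacency matrix $A$ with $\beta(A/d)\le\gamma(d)+\delta$.

## 4 Construction of Virtual Balls

We first explain what ordinary balls provide and why they are insufficient. We then introduce substitutes for sets and use them to build virtual balls.

### 4.1 Ordinary Balls

Let $X_{v,t}$ be the indicator vector of the ball of radius $t$ around $v$. If $u\in N[v]$ and $s<t$, the smaller ball lies inside the larger one, so
$$\langle X_{v,t},X_{u,s}\rangle=\|X_{u,s}\|^2 .$$
The right side does not depend on $v$. Hence $\sum_{u,v}W_{vu}\langle X_{v,t},X_{u,s}\rangle$ has the same value for every mixing matrix on the graph, whatever its signs.

If balls grow by a factor $r$ per step, testing even radii against odd radii gives a bound close to $2\sqrt r/(r+1)$. With $r=d-1$, this is a form of the classical radial argument [10]. In an irregular graph, however, balls can grow much faster than the average degree. We must slow their growth at nodes of high degree while keeping an exact formula for the inner products.

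### 4.2 Union and Rescaling

Let $\mathcal B$ be the set of real rational functions $B$ that have no pole in the closed unit disk, satisfy $|B|=1$ on the unit circle, and have $B(1)=1$. It contains $1$ and $z$. For $B\in\mathcal B$ and $\alpha\in(-1,1)$, define
$$f_B(z):=\frac{1-B(z)}{1-z},\qquad \mu(B):=B'(1),\qquad M_\alpha(B):=\frac{B+\alpha}{1+\alpha B}.$$
We identify $f_B$ with its sequence of Taylor coefficients in $\ell^2$. For example, if $B=z^j$, then $f_B$ is the indicator of $\{0,\dots,j-1\}$ and $\mu(B)=j$. In general, $B$ plays the role of a set, $f_B$ of its indicator, and $\mu(B)$ of its size. Multiplication acts as union, and $M_\alpha$ rescales the size.

**Lemma 1.** *Let $B,C\in\mathcal B$ and $\alpha\in(-1,1)$. Then $BC$ and $M_\alpha(B)$ belong to $\mathcal B$, and:*

1. $\mu(BC)=\mu(B)+\mu(C)$ *and* $\mu(M_\alpha(B))=\frac{1-\alpha}{1+\alpha}\,\mu(B)$.
2. $\|f_B\|^2=\mu(B)$.
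3. $\langle f_{M_\alpha(BC)},f_B\rangle=(1-\alpha)\,\mu(B)$.

The essential point is that the last inner product does not depend on $C$. The proof is in Sec. A.

### 4.3 Virtual Balls

Let $G=(V,E)$ be a finite graph and $d\ge1$ a real parameter. For each $v\in V$, put
$$\alpha_v:=\frac{k_v-d}{k_v+d+2}\in(-1,1).$$
The construction has three steps. Steps 1 and 2 are run separately for every root $o\in V$.

**Step 1.** Set $C^o_{o,0}:=M_{-\alpha_o}(z)$, and $C^o_{v,0}:=1$ for $v\neq o$.

**Step 2.** For $t=0,1,2,\dots$ and every $v\in V$, set
$$B^o_{v,t}:=M_{\alpha_v}(C^o_{v,t}),\qquad C^o_{v,t+1}:=C^o_{v,t}\prod_{u\in N[v]}B^o_{u,t}.$$

**Step 3.** Define the *virtual ball* $X_{v,t}:=\big(f_{B^o_{v,t}}\big)_{o\in V}$, a vector in $\mathcal H:=\bigoplus_{o\in V}\ell^2$.

Thus each node takes the union of everything it has received. It then shrinks the result if its degree exceeds $d$, and enlarges it if its degree is below $d$.

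**Theorem 1.** *For every finite graph, every $d\ge1$, every node $v$ and every $t\ge0$:*

1. $\|X_{v,t}\|^2=(d+2)^t$.
2. $\langle X_{v,t},X_{u,s}\rangle=(1-\alpha_v)(d+2)^s$ *whenever $u\in N[v]$ and $0\le s<t$.*
3. *The $o$-th component of $X_{v,t}$ is zero if $\operatorname{dist}(o,v)>t$.*

The proof is in Sec. A. The only trace of irregularity is the factor $1-\alpha_v=2(d+1)/(k_v+d+2)$. This factor is convex and decreasing in $k_v$. Its mean is therefore at least one whenever the average degree is at most $d$.

## 5 Consensus Rate of Arbitrary Sparse Topologies

We now state the main result. The theorems of this section are proved in Sec. B, and the corollaries in Sec. C.

**Theorem 2.** *Let $d\ge1$, and let $T$ be a positive integer with $(dT^2+1)^T\le n$. Let $W\in\mathbb R^{n\times n}$.*

*(a) Suppose that $W$ is a symmetric mixing matrix of average degree at most $d$, or any mixing matrix with at most $dn$ nonzero entries. Then*
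$$\beta(W)\ \ge\ \Big(1-\frac6T\Big)\,\gamma(d+3).$$

*(b) Suppose only that $W$ has at most $dn$ nonzero entries, and that $d\ge4$. Then*
$$\|W-J\|\ \ge\ \Big(1-\frac6T\Big)\,\frac{\gamma(d+3)}{1+\gamma(d+3)}.$$

We can let $T\to\infty$ whenever $d=n^{o(1)}$. The theorem thus also covers logarithmic degrees, such as that of the exponential graph. It extends to complex $W$ by taking real parts.

The all-ones vector can be replaced by any delocalized vector.

**Theorem 3.** *Let $M$ be a nonzero real matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $p,q$ be a pair of unit left and right singular vectors for $\sigma_1$. Suppose that row $i$ has $a_i$ nonzero entries and column $j$ has $b_j$. If $d\ge1$ and a positive integer $T$ satisfy*
$$\frac12\sum_ip_i^2a_i+\frac12\sum_jq_j^2b_j\le d,\qquad \|p\|_\infty\|q\|_\infty\le(dT^2+1)^{-T},$$
*then $\sigma_2/\sigma_1\ge(1-6/T)\,\gamma(d+3)$.*

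Theorem 2 determines the optimal communication cost up to a constant number of links per node.

**Corollary 1.** *Let $n\to\infty$ through even integers.*

*(a) Fix an integer $d\ge3$. The best consensus rate of a mixing matrix with at most $dn$ nonzero entries lies between $\gamma(d+3)-o(1)$ and $\gamma(d)+o(1)$. The same holds for symmetric mixing matrices of average degree at most $d$.*

*(b) Fix $\varepsilon\in(0,1/3]$ and let $D:=4(1/\varepsilon-1)^2$. For large $n$, the sparsest matrix $W$ with $\|W-J\|\le\varepsilon$ has between $(D-5)n$ and $Dn$ nonzero entries.*

The guarantees of accelerated decentralized methods depend on the topology through the condition number of a gossip matrix [12]. We obtain the corresponding bound.

**Corollary 2.** *Fix $d\ge1$. Let $L$ be a symmetric $n\times n$ matrix of average degree at most $d$, with $L\mathbf 1=0$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Then, as $n\to\infty$,*
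$$\frac{\lambda_n}{\lambda_2}\ \ge\ \left(\frac{\sqrt{d+2}+1}{\sqrt{d+2}-1}\right)^2-o(1).$$
*Moreover, if $(1-\varepsilon)n(I-J)\preceq L\preceq(1+\varepsilon)n(I-J)$, then $\varepsilon\ge\gamma(d+3)-o(1)$.*

With $\kappa=\lambda_n/\lambda_2$, the Chebyshev acceleration factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is therefore at least $1/\sqrt{d+2}-o(1)$. Ramanujan graphs give $1/\sqrt{d-1}$.

When $L$ is the Laplacian of a graph with nonnegative weights, the last assertion of Corollary 2 proves the conjecture of Srivastava and Trevisan.

## 6 Finite-time Convergence with Negative Weights

Theorem 2 shows that negative weights gain almost nothing in a single round. One might expect the same for a sequence of rounds, provided that every round preserves the average and never increases the disagreement. This is false.

**Theorem 4.** *(a) A finite-time convergent sequence of nonnegative mixing matrices, each with at most $dn$ nonzero entries $(d>1)$, has length at least $\log n/\log d$.*

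*(b) There is an absolute constant $d_0$ such that, for every $n\ge16$, there is a finite-time convergent sequence of at most $12\lceil\log_2\log_2n\rceil+1$ nonexpansive mixing matrices, each with at most $d_0n$ nonzero entries.*

Part (a) is a standard entropy argument. The construction for part (b) has three steps.

**Step 1.** Split the nodes into about $\log_2 n$ layers. Average across the layers, so that all layers hold the same vector.

**Step 2.** Run the same expander in every layer. One layer may use $O(\log n)$ links per node within the total budget. It uses them to amplify its remaining error relative to the other layers and to reverse its sign.

**Step 3.** Average across the layers again. The errors cancel exactly.

The proof is in Sec. D. This sequence has a few nodes of very large degree, and that is unavoidable. With maximum degree $k$, a value reaches at most $(k+1)^m$ nodes in $m$ rounds, so the length of the Base-$(k+1)$ Graph remains optimal in order. Theorem 4 concerns the total number of messages.

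## 7 Conclusion

We proved an Alon–Boppana theorem that needs no assumption on signs, symmetry, regularity or girth. It shows that no fixed mixing matrix asymptotically improves on a Ramanujan graph by more than three links per node. We also showed that negative weights shorten finite-time consensus exponentially at constant average degree. We have not determined the smallest constant that can replace $3$ in Theorem 2, nor whether the length in Theorem 4(b) is optimal.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Closure under products is clear. By the maximum principle, $|B|\le1$ on the closed disk, so $1+\alpha B$ has no zero there. The map $w\mapsto(w+\alpha)/(1+\alpha w)$ preserves the unit circle and fixes $1$, where its derivative is $(1-\alpha)/(1+\alpha)$. Hence $M_\alpha(B)\in\mathcal B$. Item 1 follows from the product and chain rules.

The function $f_B$ is holomorphic near the closed disk, and $f_B(1)=\mu(B)$. On the unit circle,
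$$\overline{f_B}=\frac{1-1/B}{1-1/z}=\frac{zf_B}{B}.$$
Let $g$ be any real rational function with no pole in the closed disk. Parseval's identity and the mean value property give
$$\langle Bg,f_B\rangle=\frac1{2\pi}\int_0^{2\pi}(zgf_B)(e^{i\theta})\,d\theta=0.\tag{1}$$

Apply (1) with $g=1+z+\dots+z^{j-1}$. Since $B=1-(1-z)f_B$, we have $Bg=g-(1-z^j)f_B$. Thus
$$0=\langle g,f_B\rangle-\|f_B\|^2+\langle z^jf_B,f_B\rangle.$$
As $j\to\infty$, the first term tends to $f_B(1)$ and the last tends to $0$. This proves item 2.

For item 3, write
$$1-M_\alpha(BC)=(1-\alpha)(1-B)+B\left[1-\alpha-\frac{(1-\alpha^2)\,C}{1+\alpha BC}\right].$$
The bracket has no pole in the closed disk and vanishes at $z=1$. Dividing by $1-z$ gives $f_{M_\alpha(BC)}=(1-\alpha)f_B+Bg$ with $g$ as in (1). Now apply (1) and item 2. ∎

*Proof of Theorem 1.* By Lemma 1, $\|X_{v,t}\|^2=\sum_o\mu(B^o_{v,t})$. At $t=0$ we have $B^v_{v,0}=z$ and $B^o_{v,0}=1$ for $o\ne v$, so $\|X_{v,0}\|^2=1$. Since $(1-\alpha_v)/(1+\alpha_v)=(d+1)/(k_v+1)$, Lemma 1 also gives
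$$\mu(B^o_{v,t+1})=\mu(B^o_{v,t})+\frac{d+1}{k_v+1}\sum_{u\in N[v]}\mu(B^o_{u,t}).$$
Summing over $o$ and using $|N[v]|=k_v+1$ proves item 1 by induction.

If $u\in N[v]$ and $s<t$, then $C^o_{v,t}=B^o_{u,s}C$ for some $C\in\mathcal B$. By item 3 of Lemma 1, the root $o$ contributes $(1-\alpha_v)\mu(B^o_{u,s})$ to $\langle X_{v,t},X_{u,s}\rangle$. Summing over $o$ proves item 2.

Finally, induction on $t$ shows that $C^o_{v,t}=B^o_{v,t}=1$ when $\operatorname{dist}(o,v)>t$. Since $f_1=0$, item 3 follows. ∎

## B Proofs of Theorems 2 and 3

Both theorems follow from one lemma.

**Lemma 2.** *Let $d\ge1$, let $T$ be a positive integer, and put $\gamma:=\gamma(d+3)$. Let $A$ and $R$ be symmetric matrices indexed by $V$, and let $k_v$ be the degrees of $A$. Suppose that a unit vector $x$ satisfies*
$$\sum_vx_v^2k_v\le d,\qquad Rx=x,\qquad\|R\|\le1,\qquad\max_{u,v}|R_{uv}|\le(dT^2+1)^{-T}.$$
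*Put $\varepsilon:=\|A-R\|$.*

*(i) If $Ax=x$ and $\|A\|\le1$, then $\varepsilon\ge(1-6/T)\gamma$.*

*(ii) If $d\ge4$, then $\varepsilon\ge(1-6/T)\gamma/(1+\gamma)$.*

*Proof.* We may assume $T\ge6$. Put $r:=d+2\ge3$ and $\rho:=\sqrt r$, so that $\gamma=2\rho/(r+1)$.

**Step 1: Removing nodes of very large degree.** Let $U:=\{v:k_v\le dT^2\}$. Let $x_U$ agree with $x$ on $U$ and vanish elsewhere, and put $m:=\|x_U\|^2$. Markov's inequality gives
$$\|x-x_U\|^2=1-m\le T^{-2}.$$
Apply Theorem 1, with parameter $d$, to the graph of $A$ induced on $U$. Denote its degrees by $k'_v$, so that $\alpha_v=(k'_v-d)/(k'_v+d+2)$.

Write $\mathbb E$ for the mean over $v\in U$ with weights $x_v^2/m$. Every removed node has degree greater than $d$, so $\mathbb E\,k'_v\le d$. Hence
$$0\ \ge\ \mathbb E\,\frac{k'_v-d}{2d+2}=\mathbb E\,\frac{\alpha_v}{1-\alpha_v}=\mathbb E\,\alpha_v+\mathbb E\,\frac{\alpha_v^2}{1-\alpha_v}\ \ge\ \mathbb E\,\alpha_v+\frac12\,\mathbb E\,\alpha_v^2 .$$
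Put $h:=-\mathbb E\,\alpha_v$. Then $h\ge0$, and $\mathbb E(1-\alpha_v)^2\le1+4h\le(1+2h)^2$.

Define $y_v:=(1-\alpha_v)x_v$ on $U$, and $y_v:=0$ elsewhere. Then
$$y^\top x=m(1+h),\qquad\|y\|\le\sqrt m\,(1+2h).\tag{2}$$
Put
$$m':=m\Big(1+\frac{2h}{r+1}\Big),$$
so that $m\le m'\le m(1+h)$. Since $0<1-\alpha_v<2$ and $m\ge35/36$, we also have
$$\|y\|\,\|x-x_U\|\le\frac{2\sqrt m}{T}\le\frac{3m'}T.\tag{3}$$

**Step 2: Even and odd radii.** We consider functions from $V$ to $\mathcal H$, with inner product $\langle P,Q\rangle=\sum_v\langle P(v),Q(v)\rangle$. Matrices indexed by $V$ act on such functions with their usual norm. Define
$$Y_t(v):=\rho^{-t}x_vX_{v,t}\quad(v\in U),\qquad Y_t(v):=0\quad(v\notin U),$$
and put $\Theta:=y^\top Ax_U$. For $u,v\in U$, the entry $A_{vu}$ vanishes unless $u\in N[v]$. Theorem 1 therefore gives, for $s<t$,
$$\|Y_t\|^2=m,\qquad\langle Y_t,Y_s\rangle=m(1+h)\rho^{s-t},\qquad\langle Y_t,AY_s\rangle=\Theta\rho^{s-t}.$$

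Let $P$ be the sum of the $Y_t$ over even $t\in\{0,\dots,T-1\}$, and let $Q$ be the sum over odd $t$ in this range. Since $\sum_{j\ge1}\rho^{-2j}=1/(r-1)$,
$$\|P\|^2+\|Q\|^2\le Tm\Big(1+\frac{2(1+h)}{r-1}\Big)=Tm'\,\frac{r+1}{r-1}.\tag{4}$$
There are $T-j$ pairs of radii with difference $j$, and $A$ is symmetric. Hence $\langle P,AQ\rangle=\Theta\,\Sigma$, where
$$\Sigma:=\sum_{\substack{1\le j<T\\ j\text{ odd}}}(T-j)\rho^{-j}\ \ge\sum_{\substack{j\ge1\\ j\text{ odd}}}(T-j)\rho^{-j}=\frac{\rho}{r-1}\Big(T-\frac{r+1}{r-1}\Big)\ge\frac{\rho\,(T-2)}{r-1}.\tag{5}$$

**Step 3: The contribution of $R$.** Let $P^o$ and $Q^o$ be the components of $P$ and $Q$ that belong to the root $o$. By item 3 of Theorem 1, both are supported on a ball of radius $T-1$ in the induced graph. This ball has at most $(dT^2+1)^{T-1}$ nodes. By the Cauchy–Schwarz inequality,
$$|\langle P^o,RQ^o\rangle|\le\max_{u,v}|R_{uv}|\,\sum_v\|P^o(v)\|\sum_u\|Q^o(u)\|\le\frac{\|P^o\|\,\|Q^o\|}{dT^2+1}.$$
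Since $\gamma\ge1/(2d)$, we have $1/(dT^2+1)\le\gamma/T$. Summing over $o$ and writing $A=R+(A-R)$ gives
$$2\langle P,AQ\rangle\le\Big(\varepsilon+\frac\gamma T\Big)\big(\|P\|^2+\|Q\|^2\big).$$
Together with (4) and (5), this yields
$$\varepsilon+\frac\gamma T\ \ge\ \gamma\Big(1-\frac2T\Big)\frac{\Theta}{m'}.\tag{6}$$
If $\Theta<0$, then (6) is trivial.

**Step 4: Proof of (i).** By $Ax=x$, $\|A\|\le 1$, (2) and (3),
$$\Theta=y^\top x-y^\top A(x-x_U)\ge m'\Big(1-\frac3T\Big).$$
Substituting into (6) gives $\varepsilon\ge\gamma(1-6/T)$.

**Step 5: Proof of (ii).** We may assume $\varepsilon<\gamma/(1+\gamma)$. Since $r\ge6$,
$$\frac{1-2\varepsilon}{1-\varepsilon}>1-\gamma=\frac{(\rho-1)^2}{r+1}\ge\frac2{r+1}.$$
Combining this with $Rx=x$, (2) and (3), we get
$$\begin{aligned}\Theta&=y^\top x-y^\top R(x-x_U)+y^\top(A-R)x_U\\&\ge m\big(1-\varepsilon+h(1-2\varepsilon)\big)-\frac{3m'}T\ \ge\ m'\Big(1-\varepsilon-\frac3T\Big).\end{aligned}$$
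Now (6) gives $\varepsilon\ge\gamma(1-\varepsilon-6/T)$, which is (ii). ∎

*Proof of Theorem 3.* Normalize $\sigma_1=1$, and put
$$A:=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad R:=\begin{pmatrix}0&pq^\top\\qp^\top&0\end{pmatrix},\qquad x:=\frac1{\sqrt2}\begin{pmatrix}p\\q\end{pmatrix}.\tag{7}$$
The degrees of $A$ are the numbers $a_i$ and $b_j$. We have $Ax=Rx=x$, $\|A\|=\|R\|=1$ and $\|A-R\|=\sigma_2$. Apply Lemma 2(i). ∎

*Proof of Theorem 2.* For (a), we may assume $\beta(W)\le1$, so that $\|W\|=1$. In the symmetric case, apply Lemma 2(i) with $A=W$, $R=J$ and $x=\mathbf 1/\sqrt n$.

In the remaining cases, use (7) with $M=W$ and $p=q=\mathbf 1/\sqrt n$. Then $\sum_vx_v^2k_v\le d$, the entries of $R$ lie in $[0,1/n]$, and $\|A-R\|=\|W-J\|$. Lemma 2(i) completes (a), and Lemma 2(ii) gives (b). ∎

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Part (a) follows from Theorem 2(a) and Friedman's theorem.

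For (b), put $\lambda:=\varepsilon/(1-\varepsilon)$, so that $D=4/\lambda^2\ge16$. We use the identity
$$\frac4{\gamma(d)^2}=d+1+\frac1{d-1}.$$
For $d=D-5$, it gives $\gamma(d+3)>\lambda$. By Theorem 2(b), $(D-5)n$ nonzero entries are insufficient for large $n$.

For $d=\lfloor D\rfloor$, it gives $\gamma(d)<\lambda$. Friedman's theorem then provides a $d$-regular adjacency matrix $A$ with $\beta(A/d)\le\lambda$. The matrix $W=(1-\varepsilon)A/d$ satisfies
$$\|W-J\|=\max\{\varepsilon,\,(1-\varepsilon)\beta(A/d)\}=\varepsilon.\qquad∎$$

*Proof of Corollary 2.* The symmetric mixing matrix $I-2L/(\lambda_2+\lambda_n)$ has consensus rate $\beta=(\lambda_n-\lambda_2)/(\lambda_n+\lambda_2)$. Theorem 2(a) gives $\beta\ge\gamma(d+3)-o(1)$. The first assertion follows from $\lambda_n/\lambda_2=(1+\beta)/(1-\beta)$. For the second, apply Theorem 2(a) to $I-L/n$, whose consensus rate is at most $\varepsilon$. ∎

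## D Proof of Theorem 4

*Proof of (a).* Let $Z_0$ be a uniformly random node, and let $Z_t=i$ with probability $W^{(t)}_{ij}$ when $Z_{t-1}=j$. Every $Z_t$ is uniform. By Jensen's inequality, the conditional entropy $H(Z_t\mid Z_{t-1})$ is at most $\log d$. If the product of the matrices is $J$, then
$$\log n=H(Z_m\mid Z_0)\le\sum_{t=1}^mH(Z_t\mid Z_{t-1})\le m\log d.\qquad∎$$

For (b), we first treat powers of two.

**Lemma 3.** *Let $n=2^\ell$ with $\ell\ge4$, and let $j:=\lceil\log_2\ell\rceil$. There is a finite-time convergent sequence of $4j$ nonexpansive mixing matrices, each with $O(n)$ nonzero entries.*

*Proof.* Put $K:=2^j$ and $N:=n/(2K)$, so that $N\ge2$ is a power of two. Split the nodes into $K$ layers, each consisting of $N$ pairs. In this proof, $J$ has size $N\times N$. We use two further matrices of this size.

- Let $S$ be a symmetric mixing matrix with $O(1)$ nonzero entries per row and $\|S-J\|\le1/2$. For large $N$, it exists by Friedman's theorem because $\gamma(16)<1/2$. For bounded $N$, take $S=J$.
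- Let $H$ have one zero row and the $N-1$ nonconstant Haar vectors as its other rows. Each Haar vector is the normalized difference of the indicators of the two halves of a dyadic interval. Then $H\mathbf 1=0$ and $H^\top H=I-J$, and $H$ has $N\log_2N$ nonzero entries.

Within a layer, use the orthonormal coordinates $(p,q)\in\mathbb R^N\times\mathbb R^N$ given by the sum and the difference of each pair, divided by $\sqrt2$. The all-ones vector becomes $(\sqrt2\,\mathbf 1,0)$. For $|c|\le\sqrt3$, define
$$F_c(p,q):=(Sp,\;cHSp),\qquad\text{so that}\qquad F_c^\top(p,q)=(Sp+cSH^\top q,\;0).$$
Both maps fix the all-ones vector. Both are nonexpansive, because
$$\|F_c(p,q)\|^2=\|Jp\|^2+(1+c^2)\,\|(S-J)(I-J)p\|^2\le\|p\|^2.$$
In the original coordinates, $F_c$ has $O(N\log N)$ nonzero entries, and $F_0$ has $O(N)$.

Put $E:=S^2-J$, so that $EJ=JE=0$. Then
$$F_{c'}^\top F_c(p,q)=\big((J+(1+cc')E)\,p,\;0\big).$$
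Thus two rounds apply $J+gE$ to $p$ and set $q$ to zero, for any prescribed gain $g\in[-2,2]$. The gain $g=1$ is obtained with $c=c'=0$.

We now carry out the three steps of Sec. 6.

1. Average corresponding nodes across the $K$ layers, using $j$ rounds of the 1-peer hypercube. All layers then hold the same $(p,q)$.
2. Perform $j$ double rounds. In the first layer, use the gain $2$ in the first $j-1$ of them, and the gain $-(K-1)/2^{j-1}\in[-2,0]$ in the last. In all other layers, always use the gain $1$. The first layer now holds $(Jp-(K-1)E^jp,\,0)$, and each other layer holds $(Jp+E^jp,\,0)$.
3. Average across the layers again in $j$ rounds. Every layer then holds $(Jp,0)$.

All nodes now have the same value. This value is the initial average, because each round preserves the average. Each round has $O(KN+N\log N)=O(n)$ nonzero entries, since $\log_2N\le\ell\le K$. ∎

*Proof of (b).* By Lemma 3, we may assume that $n$ is not a power of two. Partition the nodes into $V_1$ and $V_2$, where $n_1:=|V_1|$ is the largest power of two below $n$. Then $n_2:=|V_2|<n_1$. Lemma 3 averages any set of $n_1$ nodes while the other nodes keep their values.

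First average a set of $n_1$ nodes that contains $V_2$, and then average $V_1$. The nodes of $V_1$ now share a value $a_1$, and those of $V_2$ share a value $a_2$.

Next, as in the Simple Base-2 Graph of [16], match $V_2$ into $V_1$ and mix each matched pair with edge weight $n_1/n$. Every node of $V_2$ obtains the global average $(n_1a_1+n_2a_2)/n$. The mean over $V_1$ is therefore also the global average, and averaging $V_1$ once more gives exact consensus.

We used Lemma 3 three times and one additional round, for a total of at most $12\lceil\log_2\log_2n\rceil+1$ rounds. ∎
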